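\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}

\title{A short proof of finite expected effort in computing\\ the power of Monte Carlo tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Gandy and Rubin-Delanchy that their algorithm for the power of a Monte Carlo test stops in finite expected time. Earlier arguments first estimate the position of the stopping boundaries and then the probability of staying between them. We instead compare the data with an independent Binomial variable, which makes the boundaries drop out. The only outside result needed is Hoeffding's inequality. The theorem is obtained for every H\"older exponent, under a weaker restriction on the error probability than in the original.
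\end{abstract}

\section{Introduction}\label{secintro}

Fix $\alpha\in(0,1)$ and let $p_1,\ldots,p_N$ be independent draws from a cumulative distribution function $F$ on $[0,1]$. The $p_i$ are hidden. One observes variables $X^i_j$, $j\in\N=\{1,2,\ldots\}$, which given $p_1,\ldots,p_N$ are independent with $X^i_j\sim\mathrm{Bernoulli}(p_i)$. The aim is to learn $\beta=F(\alpha)$. If $F$ is the distribution of the $p$-value of a bootstrap or permutation test, then $\beta$ is its power at level $\alpha$, and each $X^i_j$ costs one resampling step.

Gandy and Rubin-Delanchy \cite{grd} compute a confidence interval for $\beta$ of prescribed length and coverage by running the sequential test of Gandy \cite{gandy} on all $N$ sequences at once. A single such test typically has infinite expected duration \cite[Section 3.1]{gandy}. The main theorem of \cite{grd} states that if $F$ is H\"older continuous near $\alpha$ with exponent $\xi$, then all but the slowest $\lfloor 2/\xi\rfloor$ tests finish in finite expected time.

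The proof in \cite{grd} bounds the tail of the stopping time $\tau$ of one test in two stages. Lemma A.1 there uses Hoeffding's inequality at $p=\alpha$ to locate the stopping boundaries. Lemma A.2 builds two cut points from the boundaries and an auxiliary exponent, applies Hoeffding's inequality again outside the cut points, and estimates the distance between them. It also imports two facts from \cite{gandy}: that the boundaries at time $t$ are $\alpha t+o(t)$, and that they lie on opposite sides of $\alpha t$. The latter rests on an inequality of Uhlmann \cite{uhlmann} for Binomial medians.

Hahn \cite[Theorem 1]{hahn} has proved an analogue of the case $\xi=1$ for stopping rules based on confidence intervals. The same two stages appear: a rate for the length of the intervals is assumed in the theorem and checked in separate lemmas, and Hoeffding's inequality then controls the estimate of $p$.

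We replace both stages by the inequality
\begin{equation}\label{eqkey}
(\varepsilon_t-\varepsilon_{t-1})\,\Prob(\tau>t\mid p)\le \exp\{-t(p-\alpha)^2\},
\end{equation}
where $\varepsilon_t$ is the error probability that the test may spend up to time $t$. The reason for it is simple. Say $p>\alpha$. If the test has not stopped at time $t$, then an independent Binomial$(t,\alpha)$ variable matches or exceeds the observed number of successes with probability at least $\varepsilon_t-\varepsilon_{t-1}$, for otherwise the test could have afforded to stop. But it is exponentially unlikely that $t$ tosses of an $\alpha$-coin do as well as $t$ tosses of a $p$-coin.

Introducing an independent sample in this way is the ``ghost sample'' device of Vapnik and Chervonenkis \cite{vc}. The closest earlier result to \eqref{eqkey} that we know is in the proof of Theorem 1 of \cite{gandy}, which obtains $\Prob(\tau>t\mid p)\le\exp\{-t(p-\alpha)^2/2\}$ by the two-stage route, for $t$ beyond a threshold depending on $p$. From that proof we take the observation that at least $\varepsilon_t-\varepsilon_{t-1}$ is available at step $t$. To pass from \eqref{eqkey} to the theorem we treat values of $p$ near $\alpha$ separately and then use the independence of the tests, as is done in \cite{grd} and \cite{hahn}.

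Section \ref{secmain} describes the test and states the theorem, and Section \ref{secconc} lists what else the argument yields. The complete proof is in the Appendix.

\section{The algorithm}\label{secmain}

\subsection{Description}

As in \cite{grd}, each sequence $(X^i_j)_{j\in\N}$ is called a \emph{stream}. The $N$ streams are independent and identically distributed. For a single stream we omit the index $i$, put $S_t=X_1+\cdots+X_t$, and write $\Prob_p$ for its law when the success probability is $p$.

Let $0<\varepsilon<1/2$, and let $0\le\varepsilon_1\le\varepsilon_2\le\cdots$ be a \emph{spending sequence} with limit $\varepsilon$. A stream is \emph{resolved} at time
\[
\tau=\inf\{t\in\N: S_t\ge U_t\text{ or }S_t\le L_t\},\qquad \inf\emptyset=\infty.
\]
The verdict is $p>\alpha$ at the upper boundary and $p\le\alpha$ at the lower one. The integers $U_t$ and $L_t$ are deterministic. At each step they are chosen as tight as possible, subject to each boundary having been hit by time $t$ with $\Prob_\alpha$-probability at most $\varepsilon_t$; see \eqref{eqdef}.

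The algorithm of \cite{grd} advances all unresolved streams by one step at a time. It halts once the verdicts so far determine a short enough confidence interval for $\beta$, whatever the remaining verdicts may be.

\subsection{Expected time}

Write $\tau_{(1)}\le\cdots\le\tau_{(N)}$ for the ordered resolution times. If the parameters are such that $i$ verdicts always suffice, the algorithm uses at most $N\tau_{(i)}$ samples. Its expected effort is therefore controlled by the following result, which is Theorem 2.1 of \cite{grd} with the condition $\varepsilon\le1/4$ relaxed to $\varepsilon<1/2$.

\begin{theorem}\label{thmmain}
Let $\lambda>0$, $q>1$ and $T\in\N$ be such that $\varepsilon_t-\varepsilon_{t-1}\ge\lambda t^{-q}$ whenever $t\ge T$. Let $F$ be H\"older continuous with exponent $\xi>0$ near $\alpha$. Then
\[
\E[\tau_{(i)}]<\infty\qquad\text{for } 1\le i\le N-\lfloor 2/\xi\rfloor .
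\]
For $\xi=1$ this gives $\E[\tau_{(N-2)}]<\infty$.
\end{theorem}

The condition on $F$ means that, for some $c>0$, we have $|F(x)-F(y)|\le c|x-y|^\xi$ for all $x,y$ in an open interval around $\alpha$. A density that is bounded near $\alpha$ gives $\xi=1$. The usual spending sequence $\varepsilon_t=\varepsilon t/(1000+t)$ qualifies with $q=2$ and $\lambda=\varepsilon/1001$.

\section{Conclusions}\label{secconc}

Theorem \ref{thmmain} does not depend on knowing where the boundaries lie. It is enough that they cannot be tightened. This is why the condition $\varepsilon\le1/4$ disappears: in \cite{grd} it serves to place $\alpha t$ between them. Correspondingly, our proof does not supply the explicit boundary estimates of \cite{grd}, which have their own interest.

The proof uses $F$ only through $\Prob(|p-\alpha|<h)=O(h^\xi)$, so a H\"older condition at the single point $\alpha$ suffices. It also gives $\Prob(\tau>t)=O((\log t/t)^{\xi/2})$, where Lemma A.2 of \cite{grd} states $o(t^d)$ for each $d>-\xi/2$. For $\xi=1$, this upper bound has the order used heuristically in Section 3.2 of \cite{grd} to choose $N$.

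\appendix
\section{Finite expected stopping time}

The boundaries of \cite{gandy}, as given in equation (A.1) of \cite{grd}, are defined recursively by
\begin{equation}\label{eqdef}
\begin{aligned}
U_t&=\min\{j\in\N:\Prob_\alpha(\tau\ge t,\,S_t\ge j)+\Prob_\alpha(\tau<t,\,S_\tau\ge U_\tau)\le\varepsilon_t\},\\
L_t&=\max\{j\in\Z:\Prob_\alpha(\tau\ge t,\,S_t\le j)+\Prob_\alpha(\tau<t,\,S_\tau\le L_\tau)\le\varepsilon_t\}.
\end{aligned}
\end{equation}
For $t\ge2$, the inequalities satisfied by $U_{t-1}$ and $L_{t-1}$ read\footnote{The extrema in \eqref{eqdef} exist by induction. Indeed, $j=t+1$ is admissible in the first line and $j=-1$ in the second, while for $j\ge t$ the sum in the second line is at least $1-\varepsilon>\varepsilon$. This is the only use of $\varepsilon<1/2$. In \cite{gandy} the recursion is started from $U_1=2$, $L_1=-1$; the proof applies unchanged to that convention.}
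\begin{equation}\label{eqspent}
\Prob_\alpha(\tau<t,\,S_\tau\ge U_\tau)\le\varepsilon_{t-1},\qquad
\Prob_\alpha(\tau<t,\,S_\tau\le L_\tau)\le\varepsilon_{t-1}.
\end{equation}

We use Hoeffding's inequality \cite[Theorem 2]{hoeffding} in the following form. If $Z$ is a sum of $n$ independent variables, each confined to an interval of length one, and $\E Z\le0$, then
\begin{equation}\label{eqhoeff}
\Prob(Z\ge0)\le\exp\{-2(\E Z)^2/n\}.
\end{equation}

\begin{lemma}\label{lemkey}
For all $t\ge2$ and $p\in[0,1]$,
\[
(\varepsilon_t-\varepsilon_{t-1})\,\Prob_p(\tau>t)\le\exp\{-t(p-\alpha)^2\}.
\]
\end{lemma}

\begin{proof}
Let $B$ be a sum of $t$ independent Bernoulli$(\alpha)$ variables, independent of the stream. Suppose that $p\ge\alpha$. We have
\[
\Prob(B\ge U_t-1)=\Prob_\alpha(S_t\ge U_t-1)\ge\varepsilon_t-\varepsilon_{t-1}.
\]
This is trivial if $U_t=1$. Otherwise it follows from \eqref{eqspent}, because $j=U_t-1$ violates the first condition in \eqref{eqdef}. Since $\tau>t$ implies $S_t\le U_t-1$, independence gives
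\[
(\varepsilon_t-\varepsilon_{t-1})\,\Prob_p(\tau>t)
\le\Prob_p(S_t\le U_t-1\le B)
\le\Prob_p(B-S_t\ge0).
\]
Now apply \eqref{eqhoeff} to $Z=B-S_t$, with $n=2t$ and $\E Z=-t(p-\alpha)$. For $p<\alpha$, argue in the same way with the event $\{B\le L_t+1\le S_t\}$ and $Z=S_t-B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}]
Put $h_t=\sqrt{(q+\xi)(\log t)/t}$, which tends to $0$, and let $t$ be large. If $|p-\alpha|\ge h_t$, Lemma \ref{lemkey} gives $\Prob_p(\tau>t)\le\lambda^{-1}t^q\exp(-th_t^2)=\lambda^{-1}t^{-\xi}$. Averaging over $p$,
\[
\Prob(\tau>t)\le F(\alpha+h_t)-F(\alpha-h_t)+\lambda^{-1}t^{-\xi}
=O\bigl((\log t/t)^{\xi/2}\bigr).
\]
Let $k=N-i+1$, so that $k\ge\lfloor2/\xi\rfloor+1>2/\xi$. If $\tau_{(i)}>t$, then some $k$ of the $N$ independent streams are all unresolved at time $t$. By the union bound,
\[
\E[\tau_{(i)}]=\sum_{t=0}^\infty\Prob(\tau_{(i)}>t)\le\binom Nk\sum_{t=0}^\infty\Prob(\tau>t)^k,
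\]
and this series converges because $k\xi/2>1$.
\end{proof}

\end{document}
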